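# Minimax Global Rates for Nonparametric Regression Under Short Memory Errors With Infinite Variance

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how accurately a whole trend function can be recovered when the errors form a linear process with symmetric $\alpha$-stable innovations, $0<\alpha<2$, and unknown coefficients $c_j$. Under the short memory condition $\sum|c_j|^{\alpha/2}<\infty$, Peng and Yao (2004) obtained the finite variance rate $n^{-2/5}$ at each fixed point. We show that no estimator extends this result to uniform convergence. For trends with two bounded derivatives and coefficients with $\sum|c_j|^{\alpha/2}$ bounded, the minimax rate in the supremum norm is exactly $n^{-1/3}(\log n)^{-(2-\alpha)/(3\alpha)}$. In $L_q$, the rate $n^{-2/5}$ is attainable if and only if $q\le 5/2$. More generally, we find the exact rate for every Hölder smoothness, every $1\le q\le\infty$ and every constraint $\sum|c_j|^p\le B$ with $p\le\alpha/2$ and $B>1$. An estimator built from local empirical characteristic functions, and tuned with the parameters of the class, attains these rates. When $c_0=1$, local linear least absolute deviation estimation with bandwidth $n^{-1/6}$ attains the uniform rate $n^{-1/3}$, so it can be improved by at most a logarithmic factor.

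**Keywords:** empirical characteristic function, heavy tail, least absolute deviation estimation, minimax lower bound, short memory, stable distribution, uniform convergence.

**Short title.** Global rates with infinite variance

## 1 Introduction and Models

A trend estimate is usually read as a curve, so its accuracy over the whole observation period matters as well as its accuracy at a chosen time. Consider the fixed-design model

$$Y_t=m(t/n)+\varepsilon_t,\qquad t=1,\dots,n. \tag{1.1}$$

With independent normal errors and a twice differentiable $m$, the optimal rate is $n^{-2/5}$ at a point and in $L_q$ for $q<\infty$. In the supremum norm it is $(\log n/n)^{2/5}$; see Stone (1982) and Tsybakov (2009). Short-range dependence leaves these rates unchanged when the errors have enough moments. Hall and Hart (1990) studied mean squared error, and Wu and Zhao (2007) studied uniform inference. Independent heavy tailed errors are also harmless if medians replace means (Truong 1989; Brown, Cai and Zhou 2008).

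This paper concerns errors that are both dependent and heavy tailed. Following Peng and Yao (2004), let

$$\varepsilon_t=\sum_{j=0}^\infty c_jZ_{t-j},\qquad Ee^{\mathrm iuZ_t}=e^{-|u|^\alpha},\quad 0<\alpha<2, \tag{1.2}$$

with independent $Z_t$. They say that the process has short memory if

$$\sum_{j=0}^\infty|c_j|^{\alpha/2}<\infty, \tag{1.3}$$

a condition that comes from the central limit theorem of Hsing (1999). Under (1.3), their local least absolute deviation (LLAD) estimator is asymptotically normal at each fixed interior point, with rate $n^{-2/5}$. It is natural to ask whether the global rates of the finite variance theory also carry over, for LLAD or for some better estimator.

They do not. When the sum in (1.3) and the derivatives of $m$ up to order two are bounded, we prove that the minimax rate in $L_q$ is

$$
\begin{cases}
n^{-2/5}, & 1\le q\le 5/2,\\[2pt]
\big\{n(\log n)^{(2-\alpha)/\alpha}\big\}^{-1/3-1/(6q)}, & 5/2<q\le\infty .
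\end{cases} \tag{1.4}
$$

The power of $n$ does not depend on $\alpha$, however close $\alpha$ is to 2. To recover the usual uniform rate, the exponent $\alpha/2$ in (1.3) has to be lowered to $2\alpha/5$.

The exponent $1/3$ has a simple explanation. The largest of $n$ innovations has order $n^{1/\alpha}$, and (1.3) leaves room for $n^{1/2}$ coefficients of size $n^{-1/\alpha}$. One innovation can therefore move $n^{1/2}$ observations by an amount of order one. If these are scattered among $nh$ consecutive observations, they resemble a bump in the trend of height $n^{1/2}/(nh)$. Equating this height with $h^2$ gives $n^{-1/3}$.

A proof has to overcome two obstacles. The same coefficients act on every innovation, so the scattered pattern is repeated throughout the sample and might be learnt. Also, the trend cannot be chosen after seeing where the large innovation falls. Lemmas 3.1 and 3.3 deal with these two points.

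Later work on robust smoothing with infinite variance linear errors, such as Chan and Zhang (2009) and Honda (2013), gives pointwise limit laws for particular estimators. Neumann and Leucht (2025) study quadratic risk for trends of bounded variation under fourth moment conditions, with a lower bound in a sequence model whose noise imitates the signal. We know of no earlier determination of global minimax rates under (1.2)–(1.3). The dominant role of single large innovations is familiar from Davis and Resnick (1985) and Surgailis (2002). We borrow two ideas from work on independent data with mean-shift contamination: reading a location from the empirical characteristic function at a high frequency, and proving lower bounds with laws whose characteristic functions agree on a long interval. See Jin and Cai (2007), Cai and Jin (2010), Kotekal and Gao (2024) and Diakonikolas et al. (2026). Lemma 3.2 is a version of their construction. In our problem no contamination is assumed, and the stationary error process produces it.

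## 2 Estimators and Main Results

Write $x_t=t/n$, and let $\|\cdot\|_q$ be the norm of $L_q[0,1]$, with $1\le q\le\infty$ and $1/\infty=0$. For $s>0$ and $k=\lceil s\rceil-1$, put

$$\|m\|_{(s)}=\max_{0\le i\le k}\|m^{(i)}\|_\infty+\sup_{x\ne y}\frac{|m^{(k)}(x)-m^{(k)}(y)|}{|x-y|^{s-k}}.$$

Fix $s>0$, $L>0$, $B>1$ and $0<p<\min(1,\alpha)$. Let $\Theta$ be the set of pairs $(m,c)$ that satisfy the following conditions.

(C1) $\|m\|_{(s)}\le L$.

(C2) $0<\sum_{j\ge0}|c_j|^p\le B$.

The short memory class corresponds to $p=\alpha/2$. All $O_P$ statements below are uniform over the stated set of pairs $(m,c)$. Define

$$\Delta_n=\big\{n^{-(1-p/\alpha)}(\log n)^{-(1-p)/\alpha}\big\}^{1/(s+1)},\qquad r_n=\max\big(g_n,\ \Delta_n^{s+1/q}\big),$$

where $g_n=n^{-s/(2s+1)}$ for $q<\infty$ and $g_n=(\log n/n)^{s/(2s+1)}$ for $q=\infty$. We also use the abbreviations

$$\tau=\frac\alpha p,\qquad \gamma=1-\frac1\tau,\qquad \rho=\frac{sq+1}{s+1},\qquad \chi=\frac{(s+1/q)\gamma}{s+1}.$$

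We call the case $\chi\ge s/(2s+1)$ *classical*, and the opposite case *non-classical*. For large $n$, $r_n=g_n$ in the first case and $r_n=\Delta_n^{s+1/q}=n^{-\chi+o(1)}$ in the second.

The estimator depends on a large constant $A$. At level $l$, partition $[0,1]$ into dyadic intervals of length $h_l=2^{-l}$. On each interval, fit a polynomial of degree $D=\lfloor s\rfloor$ to the points $(x_t,e^{\mathrm iuY_t})$ by least squares. Call the resulting piecewise polynomial $\hat\phi_l(x;u)$.

Let $l_0$ be the largest $l$ with $h_l\ge n^{-\gamma/(4s+4)}$, and let $l_1$ be the largest $l$ with $h_l^s\ge Ar_n$. Then $l_0<l_1$ for large $n$. Take $u=1/L$ in the classical case and $u=(A^{-1}\log n)^{1/\alpha}$ in the non-classical case. With Arg denoting the principal argument, set

$$\bar m(x)=L\operatorname{Arg}\hat\phi_{l_0}(x;1/L),\qquad \hat m_l(x)=\bar m(x)+u^{-1}\operatorname{Arg}\big\{\hat\phi_l(x;u)e^{-\mathrm iu\bar m(x)}\big\}.$$

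Writing $[y]_a$ for the point of $[-a,a]$ nearest to $y$, we define

$$\hat m(x)=\hat m_{l_0}(x)+\sum_{l=l_0+1}^{l_1}\big[\hat m_l(x)-\hat m_{l-1}(x)\big]_{Ah_l^s}. \tag{2.1}$$

**Theorem 2.1.** Consider the model (1.1)–(1.2) with $0<p<\min(1,\alpha)$.

(i) For each $1\le q\le\infty$ there is $\kappa>0$ such that, for all large $n$,

$$\inf_{\tilde m}\ \sup_{(m,c)\in\Theta}P\{\|\tilde m-m\|_q\ge\kappa r_n\}\ge 1/5,$$

where the infimum is over all estimators.

(ii) Suppose that $p\le\alpha/2$ or that $\rho>\tau$. The latter always holds for $q=\infty$. If $A$ is large enough, then $\|\hat m-m\|_q=O_P(r_n)$ over $\Theta$.

(iii) For fixed $x\in[0,1]$, the bound in (i) holds with $|\tilde m(x)-m(x)|$ in place of $\|\tilde m-m\|_q$ and $\Delta_n^{s+1}$ in place of $r_n$. The pointwise rate $n^{-s/(2s+1)}$ is attainable over $\Theta$ for every $s>0$ if and only if $p\le\alpha/2$.

In a minimax bound the unfavourable parameter may change with $n$. The next result shows that the loss also occurs for one fixed trend and one fixed invertible error process.

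**Theorem 2.2.** Let $\tilde m_n$ be any sequence of estimators, let $1\le q\le\infty$, and let $0<\epsilon_n\to0$. There is a pair $(m,c)\in\Theta$, with $c_0=1$ and $\sum_{j\ge1}|c_j|\le1/2$, such that

$$P\{\|\tilde m_n-m\|_q\ge\epsilon_n\Delta_n^{s+1/q}\}\ge1/6\quad\text{for infinitely many }n.$$

If $s$ is an integer, $m$ can be taken to have $s$ continuous derivatives.

Finally, let $K$ be a symmetric Lipschitz probability density with support $[-1,1]$. The LLAD estimator $\check m(x)$ is the first coordinate of a minimiser over $(a,b)$ of

$$\sum_{t=1}^n|Y_t-a-b(x_t-x)|\,K\{(x_t-x)/h\}.$$

**Theorem 2.3.** Let $s=2$. Suppose that $h\le n^{-\epsilon}$ for some $\epsilon>0$, and that

$$\delta_n=h^2+\Big(\frac{\log n}{nh}\Big)^{1/2}+\frac{n^{p/\alpha}}{nh}\to0 .$$

Then $\|\check m-m\|_\infty=O_P(\delta_n)$ over the pairs in $\Theta$ with $c_0=1$.

**Remark.** (i) Taking $s=2$ and $p=\alpha/2$ in Theorem 2.1 gives (1.4). For general $s$, the short memory class has the classical $L_q$ rate exactly when $q\le2+1/s$. Under (C2), the classical uniform rate holds exactly when $p\le s\alpha/(2s+1)$.

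(ii) All our lower bounds use only filters with $c_0=1$, so they apply to the class in Theorem 2.3. For $p=\alpha/2$ and $h=n^{-1/6}$, LLAD has uniform error $O_P(n^{-1/3})$, which is within the factor $(\log n)^{(2-\alpha)/(3\alpha)}$ of optimal. For $p\le2\alpha/5$ and $h=(\log n/n)^{1/5}$, it is rate optimal.

(iii) The unfavourable filters have many small coefficients at irregular lags, which (1.3) permits. We claim no such lower bound for ARMA or fractional ARIMA subfamilies. The estimator (2.1) is tuned with $\alpha,p,B,s,L$ and $q$. For $p>\alpha/2$ and $\rho\le\tau$, we give only a lower bound.

## 3 Proofs

The letter $C$ stands for positive constants that do not depend on $n$, $m$ or $c$. We write $\mathcal L(X)$ for the law of $X$, $\|\cdot\|_{TV}$ for the total variation norm of a signed measure, and $|w|$ for the Euclidean norm. We put $c_j=0$ for $j<0$. A filter $c$ is called *simple* if it has finitely many nonzero terms, $c_0=1$ and $\sum_{j\ge1}|c_j|\le1/2$.

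We use two standard facts (Samorodnitsky and Taqqu 1994, Sections 1.2–1.3). First, $y^\alpha P(|Z_0|>y)$ has a finite positive limit as $y\to\infty$. Second, $Z_0$ has the law of $\Lambda^{1/2}\zeta$, where $\zeta$ is standard normal and $\Lambda$ is an independent positive $(\alpha/2)$-stable variable.

Lemmas 3.1–3.4 concern the lower bounds. Lemmas 3.5 and 3.6 concern the upper bounds.

**Lemma 3.1.** Let $\varepsilon=(\varepsilon_1,\dots,\varepsilon_n)$ be generated by a simple filter, and let $w\in R^n$. The following hold with constants depending only on $\alpha$.

(i) The Kullback–Leibler divergence of $\mathcal L(Z_0+y)$ from $\mathcal L(Z_0)$ is at most $Cy^2$. Moreover,

$$\|\mathcal L(\varepsilon+w)-\mathcal L(\varepsilon)\|_{TV}\le C|w|.$$

(ii) Let $v,v'$ be real random variables, independent of $\varepsilon$, whose characteristic functions agree on $[-U,U]$, where $U>0$. If $k\ge1$ is an integer and $U\ge C_0|w|k^{1/\alpha}$, then

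$$\|\mathcal L(\varepsilon+vw)-\mathcal L(\varepsilon+v'w)\|_{TV}\le2^{1-k}.$$

*Proof.* (i) Revealing $\Lambda$ can only increase the divergence, so it is at most $y^2E(\Lambda^{-1})/2$. Here $E\Lambda^{-1}=\int_0^\infty Ee^{-z\Lambda}dz<\infty$.

Given $\{Z_j,\ j\le0\}$, the vector $\varepsilon$ is a translate of $T(Z_1,\dots,Z_n)^T$, where the matrix $T$ is within $1/2$ of the identity in operator norm. Adding $w$ therefore shifts the innovations by a vector of length at most $2|w|$. Pinsker's inequality gives the second assertion.

(ii) Let $\Phi$ be the probability law with density proportional to $\{\sin(Uy/4)/y\}^4$. Its characteristic function vanishes outside $[-U,U]$, and $\int|y|\Phi(dy)=C/U$. Hence $\mu=\mathcal L(v)-\mathcal L(v')$ satisfies $\mu*\Phi=0$. Let $\mu_w$ and $\Phi_w$ be the images of $\mu$ and $\Phi$ under $y\mapsto yw$, so that $\mu_w*\Phi_w=0$.

By stability, $\mathcal L(\varepsilon)=Q^{*k}$ with $Q=\mathcal L(k^{-1/\alpha}\varepsilon)$. The signed measure to be bounded is thus

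$$\mu_w*Q^{*k}=\mu_w*(Q-Q*\Phi_w)^{*k}.$$

By (i), $\|Q-Q*\Phi_w\|_{TV}\le Ck^{1/\alpha}|w|/U$. This is at most $1/2$ for a suitable $C_0$. Since $\|\mu_w\|_{TV}\le2$, the result follows. ∎

**Lemma 3.2.** If $U>0$ and $0\le\theta\le1/U$, there are random variables $v^0,v^1$ with $E|v^i|^p\le C\theta U^{1-p}$ such that the characteristic functions of $v^1$ and $v^0+\theta$ agree on $[-U,U]$.

*Proof.* Take a real Schwartz function $\Psi$ whose Fourier transform equals 1 on $[-1,1]$, and put

$$g(y)=U\{\Psi(U(y-\theta))-\Psi(Uy)\}.$$

Then $\int e^{\mathrm izy}g(y)dy=e^{\mathrm iz\theta}-1$ for $|z|\le U$. In particular, the positive and negative parts $g^\pm$ have the same integral, say $a$.

Let $v^1$ have an atom of mass $1/(1+a)$ at 0 and density $g^+/(1+a)$ elsewhere. Let $v^0+\theta$ have an atom of the same mass at $\theta$ and density $g^-/(1+a)$ elsewhere. Their characteristic functions agree on $[-U,U]$.

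The mean value theorem gives $|g(y)|\le C\theta U^2(1+U|y|)^{-3}$. Both $p$th moments are therefore at most $\int(|y|+1/U)^p|g(y)|dy\le C\theta U^{1-p}$. ∎

Fix a nonzero $C^\infty$ function $\varphi$ with $0\le\varphi\le1$ and support in $[1,2]$. For $0<h\le1$, $\theta>0$ and $w=(w_j)_{-2n\le j\le n}$, define

$$V_w(x)=\theta\sum_jw_j\,\varphi\Big(\frac{nx-j}{nh}\Big),\qquad 0\le x\le1 .$$

**Lemma 3.3.** For $\eta>0$ and $0<h\le1$ there is a random function $M$, with $\lceil s\rceil$ continuous derivatives and $\|M\|_{(s)}\le\eta$, that has the following property. For every $w$, the average of $\|\mathcal L(M+V_w)-\mathcal L(M)\|_{TV}$ over all sign changes of the coordinates of $w$ is at most $C\theta|w|/(\eta h^s)$.

*Proof.* Choose $\omega\in C^\infty$ with support in $[0,4]$ and equal to 1 on $[1,3]$. Put $\psi_\ell(y)=\omega(y)\sin(\pi\ell y/4)$. For $0\le z<1$, expand $\varphi(\cdot-z)$ in a sine series on $[0,4]$ and multiply by $\omega$. Repeated integration by parts gives

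$$\varphi(y-z)=\sum_{\ell\ge1}a_\ell(z)\psi_\ell(y),\qquad \sup_z|a_\ell(z)|\le C\ell^{-s-4}.$$

Let $\xi_{k\ell}$ be independent with density $\cos^2(\pi y/2)$ on $[-1,1]$, and set

$$M(x)=\eta'h^s\sum_{k\in\mathbb Z}\sum_{\ell\ge1}\ell^{-s-3}\xi_{k\ell}\,\psi_\ell(x/h-k).$$

At most four values of $k$ contribute at each $x$. Hence $\|M^{(i)}\|_\infty\le C\eta'h^{s-i}$ for $i\le\lceil s\rceil$. Treating $|x-y|\le h$ and $|x-y|>h$ separately gives $\|M\|_{(s)}\le C\eta'$. We take $\eta'=\eta/C$.

Write $j/(nh)=k_j+z_j$ with $k_j$ an integer and $0\le z_j<1$. Adding $V_w$ to $M$ amounts to shifting $\xi_{k\ell}$ by

$$d_{k\ell}=\frac{\theta\,\ell^{s+3}}{\eta'h^s}\sum_{j:\,k_j=k}w_ja_\ell(z_j).$$

The square root of the density of $\xi_{k\ell}$ is Lipschitz with compact support. A shift by $d$ therefore has squared Hellinger distance at most $Cd^2$. Squared Hellinger distance is subadditive over products, so the total variation norm is at most $C(\sum d_{k\ell}^2)^{1/2}$. The average of $\sum d_{k\ell}^2$ over signs is at most $C\theta^2|w|^2/(\eta h^s)^2$, and Jensen's inequality completes the proof. ∎

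**Lemma 3.4.** Fix a bounded function $m^\circ$, a simple filter $c^\circ$ and $\eta>0$. Let $\mathcal N_n$ consist of the pairs $(m^\circ+M,\ c^\circ+b)$ such that

- $M$ has $\lceil s\rceil$ continuous derivatives and $\|M\|_{(s)}\le\eta$;
- $b$ is supported on $(2n,4n]$ and $\sum|b_j|^p\le\eta$.

There is $\kappa>0$ such that, for all large $n$ and every estimator $\tilde m$,

$$\sup_{\mathcal N_n}P\{\|\tilde m-m\|_q\ge\kappa\Delta_n^{s+1/q}\}>1/5 .$$

For fixed $x\in[0,1]$, the same is true of the event $\{|\tilde m(x)-m(x)|\ge\kappa\Delta_n^{s+1}\}$.

*Proof.* For the first assertion take $h=\Delta_n$ and $\|f\|=\|f\|_q$. For the second take $h=1$ and $\|f\|=|f(x)|$. In both cases put $\theta=\delta\Delta_n^{s+1}/h$, where $\delta>0$ is a small constant. Then $\theta\le\delta h^s$ and $\theta\le\delta\Delta_n^s$.

Let $W_j=n^{-1/\alpha}Z_{j-2n}$ for $-2n\le j\le n$. For large $n$, the vector $W$ is independent of the errors $\varepsilon^\circ_1,\dots,\varepsilon_n^\circ$ generated by $c^\circ$. By the tail behaviour of $Z_0$, there is $R$ such that, for all large $n$,

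$$P(|W|>R)\le0.01,\qquad P\Big(\max_{0\le j\le n/2}|W_j|<1/R\Big)\le0.01. \tag{3.1}$$

Put $U=C_0R\lceil2\log_2n\rceil^{1/\alpha}$. Then $\theta U\to0$.

*Two priors.* For each integer $k\in[nh,2nh]$, let $v_k^0,v_k^1$ be given by Lemma 3.2 with $\theta_k=\theta\varphi(k/(nh))$ in place of $\theta$. Let $M$ be given by Lemma 3.3. Take all these variables independent of one another and of $\{Z_t\}$. Under $P_i$, $i=0,1$, the trend is $m=m^\circ+M$, and $b_{2n+k}=n^{-1/\alpha}v_k^i$, with all other $b_j$ zero. Thus

$$Y_t=m^\circ(x_t)+M(x_t)+\varepsilon_t^\circ+\sum_kv_k^iW_{t-k}.$$

By the definition of $\Delta_n$,

$$E\sum|b_j|^p\le Cn^{-p/\alpha}\,nh\,\theta\,U^{1-p}\le C\delta.$$

For small $\delta$, each prior therefore gives $\mathcal N_n$ probability at least $0.99$.

*Comparison of the priors.* Condition on $W$ with $|W|\le R$. Starting from $P_1$, replace $v_k^1$ by $v_k^0+\theta_k$, one $k$ at a time. Apply Lemma 3.1(ii) with $w=(W_{t-k})_{1\le t\le n}$, conditionally on $M$ and the other coefficients. Each replacement changes the law of $(M,Y)$ by at most $2n^{-2}$, so the total change is $O(1/n)$.

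Since $\sum_k\theta_kW_{t-k}=V_W(x_t)$, the observations after all the replacements are

$$m^\circ(x_t)+M^*(x_t)+\varepsilon^\circ_t+\sum_kv_k^0W_{t-k},\qquad M^*=M+V_W,$$

and $M=M^*-V_W$. Now replace the conditional law of $M^*$ by $\mathcal L(M)$. Given $(|W_j|)_j$, the signs of the $W_j$ are independent and uniform. By Lemma 3.3, the expected change on $\{|W|\le R\}$ is at most $C\delta R/\eta$, which is below $0.01$ for small $\delta$.

Consequently, for large $n$, the law of $(W,M,Y)$ under $P_1$ and the law of $(W,M-V_W,Y)$ under $P_0$ differ by at most $0.03$ on every event. For any $r>0$,

$$P_1(\|\tilde m-m\|\ge r)\ge P_0(\|\tilde m-m+V_W\|\ge r)-0.03 .$$

The triangle inequality then gives

$$P_0(\|\tilde m-m\|\ge r)+P_1(\|\tilde m-m\|\ge r)\ge P(\|V_W\|\ge2r)-0.03. \tag{3.2}$$

*Separation.* For the $L_q$ loss, let $J$ maximise $|W_j|$ over $0\le j\le n/2$. Write $V_W=f_1+f_2$, where $f_1$ is the term with index $J$. For $h\le1/4$ its support lies in $[0,1]$, so $\|f_1\|_q\ge C^{-1}\theta h^{1/q}|W_J|$. The pairs $(f_1,f_2)$ and $(f_1,-f_2)$ have the same law, and one of $\|f_1\pm f_2\|_q$ is at least $\|f_1\|_q$. By (3.1), $P(\|V_W\|\ge2r)\ge0.49$ when $r$ is a small multiple of $\theta h^{1/q}=\delta\Delta_n^{s+1/q}$.

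For the pointwise loss, $V_W(x)$ is symmetric stable with scale $\theta\{n^{-1}\sum_j\varphi(x-j/n)^\alpha\}^{1/\alpha}\asymp\theta$. The same inequality then holds with $r$ a small multiple of $\theta=\delta\Delta_n^{s+1}$.

In either case, one term on the left of (3.2) is at least $0.23$. Removing the prior mass outside $\mathcal N_n$ leaves at least $0.22$. ∎

We turn to the upper bounds. Let $I$ be a set of at most $N$ time indices, and let $u>0$. Define

$$X_j^I=\sum_{t\in I}\min(1,u|c_{t-j}Z_j|).$$

Because $\tau>\alpha$, the tail bound for $Z_0$ gives $E\min(1,|aZ_0|)^\tau\le C|a|^\alpha$. Because $\tau>1$, Minkowski's inequality then gives

$$\{E(X_j^I)^\tau\}^{1/\tau}\le Cu^p\sum_{t\in I}|c_{t-j}|^p .$$

The last sum is at most $B$ for each $j$, and its total over $j$ is at most $BN$. Hence

$$\sum_jE(X_j^I)^\tau\le C_1Nu^\alpha,\qquad\text{and}\qquad\sum_jE(X_j^I)^2\le CNu^{2p}\ \text{ if }\tau\ge2. \tag{3.3}$$

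Put

$$\lambda=(2C_1Nu^\alpha)^{1/\tau},\quad \mathcal J=\{j:X_j^I>\lambda\},\quad H_I=\sum_{j\in\mathcal J}X^I_j,\quad S_t=\sum_{j\in\mathcal J}c_{t-j}Z_j .$$

Then $E|\mathcal J|\le1/2$ and

$$\sum_{t\in I}\min(1,u|S_t|)\le H_I. \tag{3.4}$$

The next lemma shows that, once the shifts $S_t$ are accounted for, bounded Lipschitz statistics have exponential tails.

**Lemma 3.5.** Assume $\sum|c_j|^p\le B$.

(i) For $y>0$,

$$P(H_I>y)\le\sum_{k\ge1}2^{1-k}\sum_jP(kX_j^I>y)\le CNu^\alpha y^{-\tau}.$$

(ii) Let $F_t$ be nonrandom complex functions with $|F_t(z)-F_t(z')|\le\min(1,u|z-z'|)$, and put $\bar F_t(a)=EF_t(\varepsilon_t+a)$. For $y\ge1$,

$$P\Big\{\Big|\sum_{t\in I}\{F_t(\varepsilon_t)-\bar F_t(S_t)\}\Big|>Cu^p\big(\sqrt{Ny}+N^{1/\tau}y\big)\Big\}\le Ce^{-y}.$$

*Proof.* We drop the superscript $I$.

(i) If $H_I>y$ and $|\mathcal J|=k$, then some $j$ satisfies both $kX_j>y$ and $|\mathcal J\setminus\{j\}|\ge k-1$. These two events are independent, and the second has probability at most $(E|\mathcal J|)^{k-1}\le 2^{1-k}$. This proves the first inequality. The second follows from Markov's inequality and (3.3).

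(ii) For $j\notin\mathcal J$ put $Z_j'=Z_j$. For $j\in\mathcal J$ let $Z'_j$ be an independent draw from the law of $Z_j$ given $X_j\le\lambda$. The $Z_j'$ are independent and have these conditional laws. They are also independent of $\mathcal J$ and $(S_t)$. Define $\varepsilon_t'$ and $X_j'$ from $\{Z_j'\}$, so that $X_j'\le\lambda$. We make three comparisons.

First, $\varepsilon_t=\varepsilon_t'+S_t-\sum_{j\in\mathcal J}c_{t-j}Z_j'$, and so

$$\sum_{t\in I}|F_t(\varepsilon_t)-F_t(\varepsilon_t'+S_t)|\le\lambda|\mathcal J| .$$

Since $Ee^{|\mathcal J|}\le e^{(e-1)/2}$, this exceeds $\lambda y$ with probability at most $Ce^{-y}$.

Second, for any constants $a_t$, (3.3) gives

$$\sum_{t\in I}|EF_t(\varepsilon_t'+a_t)-\bar F_t(a_t)|\le E\sum_{j\in\mathcal J}(X_j+\lambda)\le2\lambda^{1-\tau}\sum_jEX_j^\tau\le\lambda .$$

Third, let $F=\sum_{t\in I}F_t(\varepsilon_t'+a_t)$. Write $F-EF$ as the sum of its martingale differences for the filtration $\sigma(Z_i',\,i\le j)$, whose tail field is trivial. The $j$th difference has modulus at most $X_j'+EX_j'\le2\lambda$. The conditional variances sum to at most

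$$4\sum_jE(X_j')^2\le8\sum_jE\{X_j^2\,1(X_j\le\lambda)\}\le C(Nu^{2p}+\lambda^2).$$

Here we used the second part of (3.3) if $\tau\ge2$, and the first part if $\tau<2$.

By Freedman (1975), a real martingale with increments bounded by $b$ and total conditional variance at most $v$ exceeds $\sqrt{2vy}+by$ with probability at most $e^{-y}$. Applying this to real and imaginary parts gives $|F-EF|\le C(u^p\sqrt{Ny}+\lambda y)$ outside an event of probability $4e^{-y}$.

By independence, we may use the last two comparisons conditionally with $a_t=S_t$. Adding the three bounds proves (ii). ∎

From now on, a dyadic interval $I$ of length $h=h_l$, $l_0\le l\le l_1$, is identified with $\{t:x_t\in I\}$, and we take $N=2nh$. The frequency $u$ is either of those used in Section 2. Put

$$\phi=Ee^{\mathrm iu\varepsilon_t}=\exp\Big(-u^\alpha\sum|c_j|^\alpha\Big)\ge\exp(-u^\alpha B^\tau).$$

On $I$ we have $\hat\phi_l(x;u)=\sum_{t\in I}w_t(x)e^{\mathrm iuY_t}$. The least squares weights $w_t(x)$ are polynomials of degree at most $D$, and they reproduce all such polynomials. They satisfy $|w_t(x)|\le C/(nh)$, because the rescaled Gram matrix converges to a positive definite limit. Define

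$$G_I=nh\,\sup_{x\in I}\Big|\sum_{t\in I}w_t(x)e^{\mathrm ium(x_t)}\big(e^{\mathrm iu\varepsilon_t}-\phi\,e^{\mathrm iuS_t}\big)\Big| .$$

The supremum of a polynomial of degree $D$ over $I$ is at most a constant times its maximum modulus at $D+1$ equally spaced points of $I$. Lemma 3.5(ii) therefore yields

$$P\big\{G_I>Cu^p\big(\sqrt{nhy}+(nh)^{1/\tau}y\big)\big\}\le Ce^{-y},\qquad y\ge1. \tag{3.5}$$

Call $I$ *$H$-bad* if $H_I>unh^{s+1}$, and *$G$-bad* if $G_I>\phi\,unh^{s+1}$. Call it *good* if it is neither.

**Lemma 3.6.** The following hold over $\Theta$ for large $n$.

(i) For $x\in I$,

$$\big|\hat\phi_l(x;u)/\phi-e^{\mathrm ium(x)}\big|\le C\Big(uh^s+\frac{H_I+G_I/\phi}{nh}\Big).$$

(ii) Let $\Gamma=\sum_{I\ H\text{-bad}}|I|^{(s+1)\tau}$, where $|I|$ denotes length and the sum covers all levels $l_0\le l\le l_1$. Then $E\Gamma\le C(n^{-\gamma}u^{p-1})^\tau$.

*Proof.* (i) Use the decomposition

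$$e^{\mathrm iu\varepsilon_t}=\phi+\phi(e^{\mathrm iuS_t}-1)+(e^{\mathrm iu\varepsilon_t}-\phi e^{\mathrm iuS_t}).$$

The last two terms are handled by (3.4) and the definition of $G_I$.

For the first term, let $m_x$ be the Taylor polynomial of $m$ at $x$ of degree $\lceil s\rceil-1$. On $I$ we have $|e^{\mathrm ium}-e^{\mathrm ium_x}|\le Cuh^s$. The function $e^{\mathrm ium_x}$ differs from its own Taylor polynomial of degree $D$ at $x$ by at most $C(uh)^{D+1}$. This is $o(uh^s)$, since $D+1>s$, $h$ is at most a negative power of $n$, and $u$ is at most a power of $\log n$. Polynomial reproduction now proves (i).

(ii) Put $y_l=unh_l^{s+1}$ and $X_j=X_j^{\{1,\dots,n\}}$. At each level, $\sum_IX_j^I=X_j$. The number of intervals of level $l$ with $kX_j^I>y_l$ is therefore at most $(kX_j/y_l)\,1(kX_j>y_l)$. The $y_l$ form a geometric sequence and $\tau>1$, so

$$\sum_ly_l^\tau\,\#\{I\text{ of level }l:kX_j^I>y_l\}\le kX_j\sum_{l:\,y_l<kX_j}y_l^{\tau-1}\le C(kX_j)^\tau .$$

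By Lemma 3.5(i) and (3.3),

$$E\Gamma\le C(un)^{-\tau}\sum_{k\ge1}2^{1-k}k^\tau\sum_jEX_j^\tau\le C(un)^{-\tau}nu^\alpha=C(n^{-\gamma}u^{p-1})^\tau. \qquad ∎$$

**Proof of Theorem 2.1.** (i) Lemma 3.4, with $m^\circ=0$, $c^\circ=(1,0,0,\dots)$ and $\eta=\min(L,B-1)$, gives the lower bound $\Delta_n^{s+1/q}$.

The lower bound $g_n$ is the standard one for independent errors. Take $c=c^\circ$, $k=\lceil g_n^{-1/s}\rceil$ and

$$m_\sigma(x)=\delta k^{-s}\sum_{i=1}^k\sigma_i\varphi(kx-i+2),\qquad\sigma\in\{0,1\}^k.$$

These functions satisfy (C1) for small $\delta$. By Lemma 3.1(i), the divergence of the law of the data from its law under $m=0$ is at most $C\delta^2nk^{-2s-1}\sum\sigma_i$.

For $q<\infty$, use the Varshamov–Gilbert bound to select the zero vector and at least $2^{k/8}$ others, at mutual Hamming distance at least $k/8$. For $q=\infty$, select the zero vector and the $k$ unit vectors. In both cases the selected functions are separated in $L_q$ by a multiple of $g_n$. For small $\delta$, the divergences are at most one tenth of the logarithm of their number. Fano's inequality (Tsybakov 2009, Chapter 2) gives an error probability above $1/5$ for large $n$.

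(ii) *The exponents.* We have $\chi=s\gamma/(s+1-1/\rho)$. Thus $\rho>\tau$ if and only if $\chi<s\gamma/(s+\gamma)$. Put $\gamma'=\min(\gamma,1/2)$. Under the hypothesis of (ii), it follows that:

- in the non-classical case, $\rho>\tau$ and $\chi<s\gamma'/(s+\gamma')$;
- in the classical case, $\tau\ge2$, and $\tau>2$ if $q=\infty$.

There are fewer than $2n$ intervals in all. By (3.5) with $y=2\log n$, with probability tending to one they all satisfy

$$G_I\le Cu^p\big\{\sqrt{nh\log n}+(nh)^{1/\tau}\log n\big\}\le Cu^p(nh)^{1-\gamma'}\log n. \tag{3.6}$$

*The $G$-bad intervals.* In the non-classical case, $\phi\ge n^{-B^\tau/A}$ and $h\ge n^{-\chi/s+o(1)}$. By (3.6),

$$\frac{G_I}{\phi\,unh^{s+1}}\le n^{B^\tau/A-\gamma'+\chi(s+\gamma')/s+o(1)},$$

which tends to zero for large $A$.

In the classical case, $u$ is constant and $\phi$ is bounded below. If $q=\infty$, then $\tau>2$, and (3.6) gives $G_I\le C\sqrt{nh\log n}$. This is less than $\phi unh^{s+1}$ when $h^s\ge Ag_n$ and $A$ is large. In both of these situations there is no $G$-bad interval, with probability tending to one.

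In the classical case with $q<\infty$, (3.5) and $\tau\ge2$ show that an interval of length $h$ is $G$-bad with probability at most $C\exp\{-C^{-1}(nh^{2s+1})^{1/2}\}$. Hence

$$E\sum_{I\ G\text{-bad}}|I|^{sq+1}\le C\sum_{l\le l_1}h_l^{sq}\exp\{-C^{-1}(h_l/h_{l_1})^{s+1/2}\}\le Cr_n^q. \tag{3.7}$$

*The $H$-bad intervals.* We claim that

$$\Big(\sum_{I\ H\text{-bad}}|I|^{sq+1}\Big)^{1/q}=O_P(r_n), \tag{3.8}$$

where for $q=\infty$ the left side means $\max|I|^s$. Recall that $sq+1=(s+1)\rho$.

If $\rho\ge\tau$, Lemma 3.6(ii) bounds the left side by

$$\Gamma^{(s+1/q)/\{(s+1)\tau\}}=O_P\big\{(n^{-\gamma}u^{p-1})^{(s+1/q)/(s+1)}\big\}.$$

This is $O_P(\Delta_n^{s+1/q})$ in the non-classical case, and $O_P(n^{-\chi})=O_P(g_n)$ in the classical case.

If $\rho<\tau$, we are in the classical case with $q<\infty$. Write $h=h_{l_1}$, so that $nh^{s+1}\asymp(nh)^{1/2}$. The sum in (3.8) is at most

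$$h^{sq+1-(s+1)\tau}\,\Gamma=O_P\big\{h^{sq}\,nh\,(nh^{s+1})^{-\tau}\big\}=O_P\big\{h^{sq}(nh)^{1-\tau/2}\big\}=O_P(r_n^q).$$

This proves (3.8).

*The coarsest level.* Since $h_{l_0}^{s+1}\asymp n^{-\gamma/4}$, Lemma 3.6(ii) shows that, with probability tending to one, no interval of level $l_0$ is $H$-bad at either frequency. At the frequency $1/L$, (3.6) and $\gamma'\ge\gamma/2$ give $G_I/(nh_{l_0}^{s+1})\le Cn^{-\gamma/4}\log n$ at this level. The $G$-bad intervals at the large frequency were excluded above. We may therefore assume that all intervals of level $l_0$ are good at both frequencies.

*Conclusion.* If $|\vartheta|\le1$ and $|z-e^{\mathrm i\vartheta}|\le1/2$, then $|\operatorname{Arg}z-\vartheta|\le2|z-e^{\mathrm i\vartheta}|$. Since $\|m\|_\infty\le L$ and $\phi>0$, Lemma 3.6(i) first gives $\|\bar m-m\|_\infty\le Ch_{l_0}^s$. Hence $u\|\bar m-m\|_\infty\le1$ for large $n$. A second application gives $|\hat m_l-m|\le A_0h_l^s$ on each good interval of level $l$, where $A_0$ does not depend on $A$. Take $A\ge(1+2^s)A_0$.

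For a given $x$, let $l(x)\le l_1$ be the largest level such that the intervals of levels $l_0,\dots,l(x)$ containing $x$ are all good. No clipping occurs in (2.1) up to level $l(x)$, so that part of the sum equals $\hat m_{l(x)}(x)$. The remaining terms total at most $A\sum_{l>l(x)}h_l^s$. Thus $|\hat m(x)-m(x)|\le Ch_{l(x)}^s$.

Either $l(x)=l_1$, or $x$ lies in a bad interval of length $h_{l(x)}/2$. Therefore

$$\|\hat m-m\|_q\le Ch_{l_1}^s+C\Big(\sum_{I\text{ bad}}|I|^{sq+1}\Big)^{1/q}.$$

The right side is $O_P(r_n)$, by (3.8) and the bounds on the $G$-bad intervals.

(iii) The lower bound is the second assertion of Lemma 3.4. If $p>\alpha/2$, then $\gamma<s/(2s+1)$ for large $s$, and the rate $n^{-s/(2s+1)}$ is unattainable.

If $p\le\alpha/2$, use $L\operatorname{Arg}\hat\phi_l(x;1/L)$ with $h_l\asymp n^{-1/(2s+1)}$. This is the level $l_1$ for $q=1$. Lemma 3.5(i) and (3.5) give $H_I+G_I=O_P(\sqrt{nh_l})$ for the interval containing $x$. By Lemma 3.6(i), the error is $O_P(n^{-s/(2s+1)})$. ∎

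**Proof of Theorem 2.2.** We accumulate ever smaller perturbations, a familiar route to lower bounds at a fixed parameter; compare Birgé (1986) and Antos, Györfi and Kohler (2000). Put $a_n=\epsilon_n\Delta_n^{s+1/q}$. Start from $m_0=0$, $c^{(0)}=(1,0,0,\dots)$, $n_0=1$ and $\eta_1=\frac12\min(L,B-1,1/2)$.

At step $i$, apply Lemma 3.4 to $(m_{i-1},c^{(i-1)})$ with $\eta=\eta_i$. Since $\epsilon_n\to0$, we obtain $n_i\ge3n_{i-1}$ and a pair $(m_i,c^{(i)})\in\mathcal N_{n_i}$ under which

$$P\{\|\tilde m_{n_i}-m_i\|_q\ge2a_{n_i}\}\ge1/5 .$$

The filter $c^{(i)}$ is supported on $[0,4n_i]$.

Consider any further perturbation $(M,b)$ with $\|M\|_{(s)}\le2\eta_{i+1}$, $\sum|b_j|^p\le2\eta_{i+1}$, and $b$ supported beyond $6n_i$. It adds to $(Y_1,\dots,Y_{n_i})$ an independent vector. Each coordinate of that vector is a constant of modulus at most $2\eta_{i+1}$ plus a stable variable of scale at most $(2\eta_{i+1})^{1/p}$. By Lemma 3.1(i), we can choose $\eta_{i+1}\le\min(\eta_i,a_{n_i})/2$ so small that every such perturbation changes the probability of each event for these observations by at most $1/30$.

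The successive filter perturbations have disjoint supports, and $\sum_i\eta_i\le2\eta_1$. Also $|b_j|\le|b_j|^p$ for their coefficients. Hence every $c^{(i)}$ is simple, and the induction continues. The limit $(m,c)$ belongs to $\Theta$ and has $c_0=1$ and $\sum_{j\ge1}|c_j|\le1/2$.

For every $i$, the limit is a perturbation of $(m_i,c^{(i)})$ of the kind just considered, and $\|m-m_i\|_q\le a_{n_i}$. The required probability at $n=n_i$ is thus at least $1/5-1/30=1/6$. For integer $s$, the $m_i$ converge in $C^s[0,1]$. ∎

**Proof of Theorem 2.3.** Like Peng and Yao (2004), we use the convexity of the criterion; see also Pollard (1991). Put

$$K_t=K\{(x_t-x)/h\},\qquad z_t=(1,(x_t-x)/h)^T,\qquad R_t=m(x_t)-m(x)-m'(x)(x_t-x).$$

Then $|R_t|\le Lh^2$ whenever $K_t\ne0$. Let $\delta=A_1\delta_n$ with $A_1\ge1$. For a unit vector $\vartheta\in R^2$, define

$$Q(x,\vartheta)=\sum_tF_t(\varepsilon_t),\qquad F_t(y)=\delta^{-1}K_t\big(|y+R_t-\delta\vartheta^Tz_t|-|y+R_t|\big).$$

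By convexity, $\inf_{x,\vartheta}Q>0$ implies $\|\check m-m\|_\infty\le\delta$. Note that $|F_t|\le C$. The constants below do not depend on $A_1$.

The function $a\mapsto E(|\varepsilon_t+a|-|\varepsilon_t|)$ and its derivative vanish at 0. Its second derivative is twice the density of $\varepsilon_t$. On $[-1,1]$ this density lies between positive constants, because the scale of $\varepsilon_t$ belongs to $[1,B^{1/p}]$. At least one half of the kernel window lies in $[0,1]$, so $\sum_tK_t(\vartheta^Tz_t)^2\ge C^{-1}nh$. For large $A_1$ and $n$, it follows that

$$EQ(x,\vartheta)\ge\delta^{-1}nh\,(C^{-1}\delta^2-Ch^4)\ge C^{-1}A_1nh\,\delta_n. \tag{3.9}$$

Let $\tilde F_t(y)=EF_t(y+Z_0)$. Since $c_0=1$, the variables $F_t(\varepsilon_t)-\tilde F_t(\varepsilon_t-Z_t)$ are bounded martingale differences. By Freedman's inequality, their sum has modulus at most $C\sqrt{nh\log n}$ outside an event of probability $O(n^{-5})$.

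The $\tilde F_t$ are bounded, and they are Lipschitz by Lemma 3.1(i). Each kernel window lies in one of $O(1/h)$ fixed intervals $I$ of length $3h$. On that interval, apply Lemma 3.5(ii) and (3.4), with $u=1$, to the linear process $\varepsilon_t-Z_t$. For each $(x,\vartheta)$, outside an event of probability $O(n^{-5})$, we obtain

$$|Q-EQ|\le C\Big\{\sqrt{nh\log n}+(nh)^{1/\tau}\log n+\max_IH_I\Big\}.$$

The function $Q$ is Lipschitz in $(x,\vartheta)$ with a nonrandom constant $Cn^2$. A union bound over a grid of $O(n^4)$ points therefore makes this inequality uniform in $(x,\vartheta)$.

Lemma 3.5(i) gives $P(\max_IH_I>yn^{1/\tau})\le Cy^{-\tau}$. Also $(nh)^{1/\tau}\log n=o(n^{1/\tau})$, because $h\le n^{-\epsilon}$. Hence $\sup|Q-EQ|=O_P(nh\,\delta_n)$. Comparing this with (3.9) and taking $A_1$ large completes the proof. ∎
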